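\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\D}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sball}{\mathcal{B}_{\varepsilon,\delta}}
\newcommand{\kc}{\kappa_{\mathrm c}}
\newcommand{\kd}{\kappa^{\mathrm c}_\delta}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[defn]{Remark}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{asu}[defn]{Assumption}
\newtheorem{sasu}[defn]{Standing Assumption}

\title{Condensation of the Worst Case in Sinkhorn Robust $Q$-learning}
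\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One reason for using a Sinkhorn ball in robust $Q$-learning is that its worst-case transition is smoother than that of a Wasserstein ball. We ask at which point this smoothness is lost when the radius $\varepsilon$ and the regularisation $\delta$ are both small. For payoffs with a non-degenerate steepest point, the answer is a phase transition of Bose--Einstein type. Measured from the smallest feasible radius, it occurs at $\kc\delta$ in dimension $d\geq3$ and at a multiple of $\delta\log(1/\delta)$ for $d=2$, with explicit constants. For $d=1$ the change occurs at order $\delta^{2/3}$. Below the threshold the worst-case density stays bounded. Above it, the adversary empties a small cavity and deposits its mass on half of an ellipsoid, both of which we determine. We also obtain first-order expansions of the robust $Q$ function and of the fixed point of the one-sample Robust DQN target. Finally, we show that the leading-order bias of a target that pools $M$ next states changes from $O(1/M)$ to order $M^{-2/d}$ at $\kc$.
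\end{abstract}

\section{Introduction}\label{sec:intro}

A distributionally robust agent plans against the least favourable transition in an ambiguity set. The value of doing so depends on whether that transition is a plausible model of the environment. The Robust DQN (RDQN) algorithm of \citet{lu} uses a Sinkhorn ball of radius $\varepsilon$, which combines the transport cost $\|z-y\|$ with an entropic term of weight $\delta$ relative to a prior $\nu$.

\citet[Section 3.6]{lu} present $\delta$ as a way to tune the smoothness of the worst case, and observe numerically that the worst case looks increasingly discrete as $\delta$ decreases. Their portfolio experiments use $10^{-5}\leq\delta\leq10^{-3}$ and $10\leq\varepsilon/\delta\leq80$. Both parameters are therefore small, a regime that the usual limit $\delta\downarrow0$ at fixed radius does not describe. This raises the following question.
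\begin{quote}
\emph{How large can the radius be, relative to $\delta$, before the worst-case transition stops being smooth, and is the change gradual or abrupt?}
\end{quote}

We show that the change is abrupt in every dimension $d\geq2$. The radius gives the adversary an entropy budget. For a small budget, it moves every next state downhill by a distance of order $\delta$. Such moves can absorb only a limited budget, and any excess is spent on a vanishing fraction of the next states. We call this \emph{condensation}.

\subsection{Contributions}

We prove four results.
\begin{enumerate}
\item For every Lipschitz payoff we compute the robust penalty to first order in $\delta$. We identify a critical budget $\kc$ and the exact part of the penalty that is due to rare long moves (Theorem~\ref{thm:penalty}).
\item For payoffs with a non-degenerate steepest point, we locate the loss of smoothness in every dimension, with the sharp constant for $d\geq2$. Beyond it, we determine the size and the singular limit shape of the condensate (Theorem~\ref{thm:main}).
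\item We expand the robust $Q$ function and the fixed point of the expected RDQN target, and show that the transition also occurs at the solution of the robust Bellman equation (Theorem~\ref{thm:dynamic} and Corollary~\ref{cor:dynamic}).
\item We show that $\kc$ also separates a dimension-free rate from a dimension-dependent one for the bias of pooled targets (Proposition~\ref{prop:pooling}).
\end{enumerate}

\subsection{Related Literature}

\citet{wgx21} prove strong duality for Sinkhorn balls and identify the worst case as a mixture of Gibbs distributions. In particular it has a density for every $\delta>0$, but this does not control the density as $\delta\downarrow0$. \citet{azizian} bound the gap to the Wasserstein value by a term of order $\delta\log(1/\delta)$. In the regime of Theorem~\ref{thm:penalty}, such a term exceeds the entire robust penalty. More recently, \citet{chengxie} develop a sampler for the worst case, and \citet{chen} apply Sinkhorn robust control to market making. Small-regularisation expansions of the transport problem itself are given by \citet{cardoso} and \citet{nenna}.

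For Wasserstein balls, the small-radius penalty is a norm of the gradient or of a slope of the payoff, see \citet{bdow} and \citet{gck}. \citet{bartlwiesel} treat several periods. For the Wasserstein-1 ball it is known that near-worst cases may move little mass very far \citep[Section 6.13]{kuhn}.

The work closest to ours is \citet{wgx24}. They regularise the $\infty$-Wasserstein problem, let the radius and the regularisation vanish at a fixed ratio, and obtain a smoothed gradient penalty. Theorem~\ref{thm:penalty}~(i) rests on the same idea of linearising the payoff on the scale of the kernel. Their kernel has bounded support and the weight of their regulariser is prescribed, so long moves and a shared budget, which together cause condensation, are both absent.

The mechanism of condensation is classical in statistical mechanics. A multiplier reaches the boundary of its range while the quantity conjugate to it stays finite, and the excess concentrates. This happens in the ideal Bose gas, in the spherical model of \citet{berlinkac} and in zero-range processes \citep{evans}. To our knowledge it has not been identified for Sinkhorn balls.

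\citet{levy} bound the bias of pooled robust objectives for the conditional value at risk and for $\chi^2$ uncertainty. \citet[Appendix B]{lu} estimate the bias of RDQN by simulation and use a $1/M$ rate for the pooled estimator.

Section~\ref{sec:setting} introduces the notation and Section~\ref{sec:main} states the results for a single transition. Section~\ref{sec:applications} applies them to $Q$-learning. Section~\ref{sec:conclusion} discusses what remains open, and all proofs are collected in Section~\ref{sec:proofs}.

\section{Setting and Preliminaries}\label{sec:setting}

\subsection{The Sinkhorn Ball}

\begin{sasu}
The state space $\X\subset\R^d$ is compact and convex with non-empty interior. The prior $\nu$ is a probability measure with a continuous Lebesgue density $\rho>0$ on $\X$.
\end{sasu}

\begin{defn}[Sinkhorn ball]
For probability measures $\mu,\PP$ on $\X$ and $\delta>0$, let
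\[
W_\delta(\mu,\PP):=\min_\pi\Big\{\int\|z-y\|\D\pi(z,y)+\delta H(\pi\mid\mu\otimes\nu)\Big\},
\]
where $\pi$ ranges over the couplings of $\mu$ and $\PP$, and $H$ is the relative entropy. We set $\Sball(\mu):=\{\PP:W_\delta(\mu,\PP)\leq\varepsilon\}$.
\end{defn}

The minimum exists by weak compactness and lower semicontinuity. Define
\[
N_\delta(z):=\int e^{-\|z-y\|/\delta}\nu(\D y),\qquad
K_\delta(z,\D y):=\frac{e^{-\|z-y\|/\delta}}{N_\delta(z)}\nu(\D y),\qquad
\kappa_\delta(z):=\frac\varepsilon\delta+\log N_\delta(z).
\]
We call $\kappa_\delta(\mu):=\int\kappa_\delta(z)\mu(\D z)$ the \emph{budget}. Writing $\pi=\mu\otimes K$ shows that $\Sball(\mu)$ consists of the second marginals of the couplings that satisfy
\begin{equation}\label{eq:budget}
\int H\big(K(z,\cdot)\mid K_\delta(z,\cdot)\big)\,\mu(\D z)\leq\kappa_\delta(\mu).
\end{equation}
In the notation of \citet{lu}, $\delta\kappa_\delta(\mu)=\bar\varepsilon=\varepsilon-\varepsilon_{\min}$, where $\varepsilon_{\min}$ is the smallest radius for which the ball is non-empty. We use the following special case of \citet[Theorem 1]{wgx21}.

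\begin{prop}[Duality]\label{prop:dual}
If $\kappa_\delta(\mu)\geq0$ and $F:\X\to\R$ is bounded and Borel, then
\[
\inf_{\PP\in\Sball(\mu)}\E_\PP[F]
=-\delta\inf_{\lambda>0}\Big\{\lambda\kappa_\delta(\mu)+\lambda\int\log\Big(\int e^{-F(y)/(\lambda\delta)}K_\delta(z,\D y)\Big)\mu(\D z)\Big\}.
\]
\end{prop}

\subsection{Slopes and the Critical Budget}

Fix a Lipschitz \emph{payoff} $f:\X\to\R$. In $Q$-learning, $\mu$ is the reference transition at a state--action pair and $f$ is the reward plus the discounted continuation value. The \emph{robust penalty} is
\[
\Pi_\delta(\mu,f):=\E_\mu[f]-\inf_{\PP\in\Sball(\mu)}\E_\PP[f].
\]
We call $\mu$ \emph{regular} if it is concentrated on interior points of $\X$ at which $f$ is differentiable. By Rademacher's theorem, every $\mu$ with a Lebesgue density is regular. Set
\[
g(z):=\|\nabla f(z)\|,\qquad
L(z):=\sup_{y\in\X\setminus\{z\}}\frac{(f(z)-f(y))_+}{\|z-y\|},\qquad
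L:=\mu\text{-}\esssup_z L(z).
\]
At interior points of differentiability we have $g(z)\leq L(z)$. For $\lambda>g(z)$ and $0\leq s<1$, let
\[
G(\lambda,z):=-\frac{d+1}2\,\lambda\log\Big(1-\frac{g(z)^2}{\lambda^2}\Big),\qquad
I(s):=(d+1)\Big(\frac{s^2}{1-s^2}+\frac12\log(1-s^2)\Big),
\]
and put $I(1):=\infty$. Then $-\partial_\lambda G(\lambda,z)=I(g(z)/\lambda)$, $I'>0$ on $(0,1)$, and
\begin{equation}\label{eq:Ipole}
I(s)\sim\frac{d+1}{2(1-s)}\qquad\text{as }s\uparrow1.
\end{equation}

\begin{defn}[Critical budget]
For regular $\mu$ with $L>0$, the critical budget is
\[
\kc:=\int I\big(g(z)/L\big)\,\mu(\D z)\in[0,\infty].
\]
Given $\kappa\in(0,\kc)$, let $\lambda_*>L$ be the unique solution of $\int I(g/\lambda_*)\D\mu=\kappa$. For $\kappa\geq\kc$, let $\lambda_*:=L$.
\end{defn}

\section{The Worst Case for Small Radius and Regularisation}\label{sec:main}

From now on the radius depends on $\delta$, and limits are taken as $\delta\downarrow0$.

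\subsection{The Robust Penalty}

\begin{thm}\label{thm:penalty}
Let $\mu$ be regular and let $\kappa_\delta(\mu)\to\kappa\in(0,\infty)$.
\begin{itemize}
\item[(i)] We have
\begin{equation}\label{eq:Psi}
\frac{\Pi_\delta(\mu,f)}\delta\longrightarrow\Psi_\kappa(\mu,f):=\inf_{\lambda>L}\Big\{\lambda\kappa+\int G(\lambda,z)\,\mu(\D z)\Big\}.
\end{equation}
\end{itemize}
Suppose also that $\mu$ has a Lebesgue density $p$ and that $L>0$. Then, for small $\delta$, the worst case is attained by a unique coupling in \eqref{eq:budget}. Let $(Z,Y)$ have this law.
\begin{itemize}
\item[(ii)] Long moves are rare, in the sense that $\lim_{R\to\infty}\lim_{\delta\downarrow0}\Pr(\|Y-Z\|>R\delta)=0$. Their contribution to the penalty is
\[
\lim_{R\to\infty}\lim_{\delta\downarrow0}\frac1\delta\,\E\big[(f(Z)-f(Y))\one_{\{\|Y-Z\|>R\delta\}}\big]=L\,(\kappa-\kc)_+ .
\]
\item[(iii)] If $\kappa<\kc$ and $p$ is bounded, the density of $Y$ is bounded uniformly in small $\delta$.
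\end{itemize}
\end{thm}

\begin{rem}[The two ends of the budget range]
If $\|g\|_{L^2(\mu)}>0$, then $\Psi_\kappa\sim\sqrt{2(d+1)\kappa}\,\|g\|_{L^2(\mu)}$ as $\kappa\downarrow0$. This is the form of the Wasserstein-2 penalty, although the cost is not squared. As $\kappa\to\infty$ we recover the Wasserstein-1 form $\Psi_\kappa\sim L\kappa$. If $\kc<\infty$, then $\kappa\mapsto\Psi_\kappa$ is exactly affine with slope $L$ on $[\kc,\infty)$.
\end{rem}

\subsection{Worst Case Distribution and the Dimension}

To see where the excess budget goes, we need some local regularity.

\begin{asu}[Non-degenerate steepest point]\label{asu:steep}
There is an interior point $z_*$ of $\X$ with the following properties.
\begin{itemize}
\item[(i)] The payoff $f$ is $C^3$ near $z_*$, and for every $\eta>0$ the Lebesgue essential supremum of $g$ on $\{\|z-z_*\|\geq\eta\}$ is smaller than $g(z_*)$.
\item[(ii)] The matrix $\Sigma:=-\nabla^2\log g(z_*)$ is positive definite.
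\item[(iii)] The measure $\mu$ has a bounded density $p$ that is continuous near $z_*$, and $p_*:=p(z_*)>0$.
\end{itemize}
\end{asu}

An example is $f(z)=z_1e^{-\|z\|^2}$ with $\mu$ uniform on the unit ball, for which $\Sigma=\operatorname{diag}(6,2,\dots,2)$.

Under Assumption~\ref{asu:steep}, $L=g(z_*)$ is the Lipschitz constant of $f$. Write $q(\zeta):=\zeta^\top\Sigma\zeta$. By \eqref{eq:Ipole}, $I(g(z)/L)\sim(d+1)/q(z-z_*)$ near $z_*$. Hence \emph{$\kc$ is finite if and only if $d\geq3$}. In lower dimensions the threshold grows as $\delta\downarrow0$. Define
\begin{equation}\label{eq:threshold}
\kd:=\begin{cases}
\delta^{-1/3},&d=1,\\[2pt]
\dfrac{2\pi p_*}{\sqrt{\det\Sigma}}\log\dfrac1\delta,&d=2,\\[8pt]
\kc,&d\geq3.
\end{cases}
\end{equation}
For $d\geq2$, we call the budget $\kappa_\delta:=\kappa_\delta(\mu)$ \emph{subcritical} if $\limsup\kappa_\delta/\kd<1$ and \emph{supercritical} if $\liminf\kappa_\delta/\kd>1$. For $d=1$, these terms mean that $\kappa_\delta/\kd$ tends to $0$ and to $\infty$, respectively.

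We next describe the limit shape. Let $\theta_*:=-\nabla f(z_*)/L$ be the direction of steepest descent. Decompose $\zeta\in\R^d$ as $\zeta=\zeta'+s\theta_*$ with $\theta_*^\top\Sigma\zeta'=0$. For $m>0$, put
\[
s_m(\zeta'):=\sqrt{\frac{(m-q(\zeta'))_+}{q(\theta_*)}},\qquad
\tau_m(\zeta):=\big(s_m(\zeta')-s\big)\one_{\{-2s_m(\zeta')<s<s_m(\zeta')\}} .
\]
The \emph{cavity} $\{\tau_1>0\}$ is the ellipsoid $\{q<1\}$ with its uphill half stretched by a factor of two. The map $T(\zeta):=\zeta+\tau_1(\zeta)\theta_*$ fixes all points outside the cavity. It sends the cavity to the downhill half of the surface $\{q=1\}$. With $\omega_{d-1}$ the volume of the unit ball in $\R^{d-1}$ and $\omega_0=1$, set
\[
\chi:=\frac{9\,\omega_{d-1}\,p_*}{(d+1)\sqrt{q(\theta_*)\det\Sigma}} .
\]

\begin{thm}[Condensation]\label{thm:main}
Let Assumption~\ref{asu:steep} hold, and suppose that $\liminf\kappa_\delta>0$ and $\delta\kappa_\delta\to0$. In both cases below, the worst case $\PP_\delta$ is unique for small $\delta$ and has a density $p_\delta$.
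\begin{itemize}
\item[(i)] If the budget is subcritical, then $p_\delta$ is bounded uniformly in small $\delta$, and $p_\delta\to p$ uniformly on a neighbourhood of $z_*$.
\item[(ii)] If the budget is supercritical, let
\[
\ell:=\Big(\frac{\delta(\kappa_\delta-\kd)}{\chi}\Big)^{1/(d+1)} .
\]
Then the optimal multiplier is $L(1-\ell^2/2+o(\ell^2))$, and for all continuous $\varphi:\R^d\to\R$ with compact support,
\begin{equation}\label{eq:shape}
\frac1{\ell^d}\int\varphi\Big(\frac{y-z_*}\ell\Big)\PP_\delta(\D y)\longrightarrow p_*\int_{\R^d}\varphi(T(\zeta))\D\zeta .
\end{equation}
In particular, $\|p_\delta\|_\infty\to\infty$.
\end{itemize}
\end{thm}

Thus, for $d\geq3$ and a fixed budget just below $\kc$, the reference density near $z_*$ is asymptotically unchanged. Just above $\kc$, a region of diameter of order $\delta^{1/(d+1)}$ is emptied. This region is far larger than the width $\delta$ of the kernel $K_\delta$.

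\section{Applications}\label{sec:applications}

Let $c_d:=\int_{\R^d}e^{-\|v\|}\D v$. In this section the radius is
\begin{equation}\label{eq:scaling}
\varepsilon=\delta\big(k-\log(c_d\delta^d)\big),
\end{equation}
where $k$ is fixed and such that $\liminf_{\delta\downarrow0}\min_z\kappa_\delta(z)>0$. All large $k$ qualify by Lemma~\ref{lem:gibbs}. The condition ensures that every transition passes the feasibility check of RDQN. The functions $\kappa_\delta(z)$ are then uniformly bounded and converge to $k+\log\rho(z)$ at interior points. We write $\Psi(\mu,f)$ for \eqref{eq:Psi} with $\kappa=k+\int\log\rho\D\mu$, and $\Psi(z,f)$ when $\mu$ is the point mass at $z$. Integrals against $\nu$ are evaluated exactly.

\subsection{The Robust $Q$ Function and the RDQN Fixed Point}

Consider a finite action set $A$, a continuous reward $r:\X\times A\times\X\to\R$, a discount factor $\gamma\in(0,1)$ and a Borel reference kernel $\widehat\PP(x,a)$. The robust Bellman operator is
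\[
(\HH_\delta Q)(x,a):=\inf_{\PP\in\Sball(\widehat\PP(x,a))}\E_\PP\Big[r(x,a,X_1)+\gamma\max_{b\in A}Q(X_1,b)\Big].
\]
RDQN optimises the multiplier separately for each observed next state \citep[Section 3.3]{lu}. By Proposition~\ref{prop:dual}, its expected target $\widetilde\HH_\delta Q$ is obtained by centring the ball at the point mass at $Z$ and then averaging over $Z\sim\widehat\PP(x,a)$. Both operators preserve Borel measurability, as one sees by taking rational $\lambda$ in the dual. They are $\gamma$-contractions in the supremum norm, and we denote their fixed points by $Q^*_\delta$ and $\widetilde Q^*_\delta$.

Let $Q^*$ be the non-robust optimal $Q$ function, $V:=\max_bQ^*(\cdot,b)$, and let $A^*(x)$ be the set of maximisers at $x$.

\begin{asu}\label{asu:mdp}
Each $\widehat\PP(x,a)$ has a Lebesgue density, and the payoffs $f_{x,a}:=r(x,a,\cdot)+\gamma V$ are Lipschitz with a common constant.
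\end{asu}

The second condition holds if $r$ is Lipschitz and $x\mapsto\widehat\PP(x,a)$ is Lipschitz in total variation.

\begin{thm}\label{thm:dynamic}
Under Assumption~\ref{asu:mdp}, for every $(x,a)\in\X\times A$,
\[
Q^*_\delta(x,a)=Q^*(x,a)-\delta U(x,a)+o(\delta),\qquad
\widetilde Q^*_\delta(x,a)=Q^*(x,a)-\delta\widetilde U(x,a)+o(\delta).
\]
Here $U$ is the unique bounded Borel solution of
\begin{equation}\label{eq:U}
U(x,a)=\Psi\big(\widehat\PP(x,a),f_{x,a}\big)+\gamma\,\E_{\widehat\PP(x,a)}\Big[\min_{b\in A^*(X_1)}U(X_1,b)\Big],
\end{equation}
and $\widetilde U$ solves the same equation with first term $\E_{\widehat\PP(x,a)}[\Psi(X_1,f_{x,a})]$.
\end{thm}

The error that the one-sample target causes at the fixed point is therefore $\delta(U-\widetilde U)+o(\delta)$. The expansion also lets us carry the phase transition over to the Bellman equation, where the payoff itself depends on $\delta$.

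\begin{cor}\label{cor:dynamic}
Let $d\geq3$, let Assumption~\ref{asu:mdp} hold, and suppose that $\mu=\widehat\PP(x,a)$ and $f=f_{x,a}$ satisfy Assumption~\ref{asu:steep}. Let $\PP_\delta$ be the minimiser in $(\HH_\delta Q^*_\delta)(x,a)$. If $\kappa<\kc$, its density is bounded uniformly in small $\delta$. If $\kappa>\kc$, it satisfies \eqref{eq:shape}.
\end{cor}

\subsection{Pooling Several Next States}

One can reduce the bias of RDQN by using a common multiplier for $M$ independent next states. This amounts to centring the ball at their empirical measure $\mu_M$. By Theorem~\ref{thm:penalty}~(i) and bounded convergence, the bias of the resulting target is $\delta B_M+o(\delta)$ for fixed $M$, where
\[
B_M:=\Psi(\mu,f)-\E[\Psi(\mu_M,f)].
\]

\begin{prop}\label{prop:pooling}
Let Assumption~\ref{asu:steep} hold. There are $c,C>0$ such that, for all large $M$,
\[
0\leq B_M\leq\frac CM\quad\text{if }\kappa<\kc,\qquad\qquad
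\frac c{M^{2/d}}\leq B_M\leq\frac C{M^{2/d}}\quad\text{if }\kappa>\kc.
\]
\end{prop}

The slow rate arises because the sample must come close to $z_*$ before it can reproduce the condensate.

\subsection{The S\&P 500 Example}

The following comparison is an informal illustration. \citet[Appendix B]{lu} report the bias, and its ratio to the penalty, for $\varepsilon=2\times10^{-3}$ and $\delta=5\times10^{-5}$. The penalty of the one-sample target can be recovered from these two figures.

If we ignore the continuation value, interest and trading costs, then $f(y)=\log(1+a(e^y-1))$ on $\X=[\log0.05,\log1.95]$. At $z=0$ the budget is about $40+\log(2\delta\rho(0))$. The value $\rho(0)$ is not reported, but any value between $10$ and $60$ gives a budget between $33$ and $35$. Table~\ref{tab:spx} uses $\kappa=34$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Portfolio weight $a$&$-1$&$-0.5$&$0.5$&$1$\\
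\midrule
Slope $L(0)$&4.49&0.96&0.5&1\\
Critical budget $I(g(0)/L(0))$&0.05&0.42&$\infty$&$\infty$\\
Predicted penalty $\delta\Psi(0,f)$, in units of $10^{-3}$&7.64&1.66&0.95&1.90\\
Penalty implied by the reported figures&7.5&1.7&0.9&2\\
\bottomrule
\end{tabular}
\caption{Formula \eqref{eq:Psi} against the rounded simulation results of \citet{lu}, for the state whose latest log return lies in $[-0.002,0.002)$.}\label{tab:spx}
\end{table}

Short positions lie far beyond their critical budget. According to \eqref{eq:Psi}, their penalty is close to $L(0)\bar\varepsilon$, and the slope $L(0)$ is determined by the point at which the prior is truncated.

\section{Conclusion}\label{sec:conclusion}

Entropic regularisation keeps the worst-case transition smooth only up to a critical budget. For $d\geq3$ this budget is finite, and crossing it changes the shape of the worst case, the growth of the penalty and the rate at which pooling removes bias. For the joint calibration of $(\varepsilon,\delta)$ that \citet{lu} call for, the results suggest working with $\delta$ and $\bar\varepsilon/\delta$. The first sets the scale of the penalty, and the second selects the type of adversary.

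We have not described the density inside the critical window, and for $d=1$ we identify only the order of the threshold. Proposition~\ref{prop:pooling} lets $\delta\downarrow0$ before $M\to\infty$, so a joint limit remains to be studied.

\section{Auxiliary Results and Proofs}\label{sec:proofs}

\subsection{Auxiliary results}

It suffices to argue along an arbitrary sequence $\delta\downarrow0$ with $\delta\leq1$. Constants $c,C>0$ do not depend on $\delta$ and may change from line to line. We write $\asymp$ for two-sided bounds with such constants.

To cover Section~\ref{sec:applications}, we let the adversary minimise the expectation of $f-\delta w_\delta$, where the functions $w_\delta$ are Borel and uniformly bounded. For Section~\ref{sec:main} one takes $w_\delta=0$. Define
\[
D_z(y):=\frac{f(z)-f(y)}\delta+w_\delta(y),\qquad
G_\delta(\lambda,z):=\lambda\log\int e^{D_z(y)/\lambda}K_\delta(z,\D y).
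\]
Proposition~\ref{prop:dual} becomes
\begin{equation}\label{eq:dualscaled}
\frac1\delta\Big(\E_\mu[f]-\inf_{\PP\in\Sball(\mu)}\E_\PP[f-\delta w_\delta]\Big)=\inf_{\lambda>0}F_\delta(\lambda),\qquad
F_\delta(\lambda):=\lambda\kappa_\delta(\mu)+\int G_\delta(\lambda,\cdot)\D\mu .
\end{equation}
With $\Phi_\lambda(z,y):=f(y)-f(z)+\lambda\|y-z\|$, the Gibbs kernel is
\[
K_{\delta,\lambda}(z,\D y):=e^{(D_z(y)-G_\delta(\lambda,z))/\lambda}K_\delta(z,\D y)
=\frac{\rho(y)e^{w_\delta(y)/\lambda}e^{-\Phi_\lambda(z,y)/(\lambda\delta)}}{N_{\delta,\lambda}(z)}\D y ,
\]
where $N_{\delta,\lambda}:=N_\delta e^{G_\delta/\lambda}$. The budget it spends at $z$ is
\begin{equation}\label{eq:Idelta}
I_\delta(\lambda,z):=H\big(K_{\delta,\lambda}(z,\cdot)\mid K_\delta(z,\cdot)\big)
=\frac1\lambda\Big(\int D_z\D K_{\delta,\lambda}(z,\cdot)-G_\delta(\lambda,z)\Big)=-\partial_\lambda G_\delta(\lambda,z).
\end{equation}
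As the perspective of a cumulant generating function, $G_\delta(\cdot,z)$ is smooth and convex. Hence both $G_\delta$ and $I_\delta$ are non-increasing in $\lambda$. We write $\bar I_\delta(\lambda):=\int I_\delta(\lambda,\cdot)\D\mu$.

We use two standard facts. First, if differentiable convex functions converge pointwise on an open interval to a differentiable function, then their derivatives converge locally uniformly \citep[Theorem 25.7]{rockafellar}. Second,
\begin{equation}\label{eq:laplace}
\int_{\R^d}e^{\xi\cdot v-\sigma\|v\|}\D v=c_d\,\sigma\,(\sigma^2-\|\xi\|^2)^{-(d+1)/2},\qquad\|\xi\|<\sigma .
\end{equation}
This is the analytic continuation of the formula for the Poisson kernel \citep[Chapter I, Theorem 1.14]{steinweiss}. Differentiating at $\sigma=1$ shows that, under the density proportional to $e^{\xi\cdot v-\|v\|}$,
\begin{equation}\label{eq:moments}
\E[\xi\cdot v]=\frac{(d+1)\|\xi\|^2}{1-\|\xi\|^2},\qquad\E\|v\|=\frac{d+\|\xi\|^2}{1-\|\xi\|^2}.
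\end{equation}

\begin{lem}\label{lem:gibbs}
\begin{itemize}
\item[(i)] We have $N_\delta(z)\asymp\delta^d$ and $G_\delta(\lambda,z)\geq-C$ for all $z$ and $\lambda$. For fixed $\lambda>L'\geq0$, $G_\delta(\lambda,z)$ is bounded uniformly over all $\delta$ and all $z$ with $L(z)\leq L'$.
\item[(ii)] If $\bar I_\delta(\lambda)=\kappa_\delta(\mu)$, then $\mu\otimes K_{\delta,\lambda}$ is the unique optimal coupling in \eqref{eq:budget}.
\end{itemize}
\end{lem}

\begin{proof}
(i) The upper bound on $N_\delta$ is clear. The set $z+\delta(\X-z)\subset\X$ has volume $c\delta^d$ and lies within distance $C\delta$ of $z$, which gives the lower bound. Thus $K_\delta(z,\cdot)$ has density at most $C\delta^{-d}e^{-\|y-z\|/\delta}$. Jensen's inequality gives $G_\delta\geq\int D_z\D K_\delta(z,\cdot)\geq-C$. The last claim follows from $D_z(y)\leq L'\|y-z\|/\delta+C$.

(ii) For any kernel $K$ of finite entropy we have, at each $z$,
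\[
\int D_z\D K=G_\delta(\lambda,z)+\lambda H(K\mid K_\delta)-\lambda H(K\mid K_{\delta,\lambda}).
\]
Under \eqref{eq:budget}, the $\mu$-integral of the left-hand side is at most $F_\delta(\lambda)$. Equality holds exactly when $K=K_{\delta,\lambda}$ $\mu$-almost everywhere.
\end{proof}

Let $\underline w:=\liminf w_\delta$ and $\overline w:=\limsup w_\delta$. Call $z$ \emph{good} if it is an interior point of differentiability of $f$ and a Lebesgue point of $\inf_{\delta\leq1/j}w_\delta$ and $\sup_{\delta\leq1/j}w_\delta$ for all integers $j\geq1$. Almost every point is good.

\begin{lem}\label{lem:pointwise}
Let $z$ be good. If $0<\lambda<L(z)$, then $G_\delta(\lambda,z)\to\infty$. If $\lambda>L(z)$, all limit points of $G_\delta(\lambda,z)-G(\lambda,z)$ lie in $[\underline w(z),\overline w(z)]$.

If $w_\delta=0$, $\lambda_\delta\to\lambda>L(z)$ and $Y\sim K_{\delta,\lambda_\delta}(z,\cdot)$, then the law of $(Y-z)/\delta$ converges in total variation to the law with density proportional to $e^{-\nabla f(z)\cdot v/\lambda-\|v\|}$.
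\end{lem}

\begin{proof}
If $\lambda<L(z)$, then $\Phi_\lambda(z,\cdot)\leq-c$ on a set of positive volume, so $G_\delta\geq c/\delta-C$. If $\lambda>L(z)$, extend $\rho$ by zero and write
\[
\frac{N_{\delta,\lambda}(z)}{\delta^d}=\int\rho(z+\delta v)\exp\Big(\frac{f(z)-f(z+\delta v)}{\lambda\delta}+\frac{w_\delta(z+\delta v)}\lambda-\|v\|\Big)\D v .
\]
The integrand is at most $Ce^{-(1-L(z)/\lambda)\|v\|}$. Suppose first that $w_\delta=w$ is fixed and that $z$ is a Lebesgue point of $w$. Then the integrand converges locally in measure to $\rho(z)\exp((w(z)-\nabla f(z)\cdot v)/\lambda-\|v\|)$. Since $N_\delta(z)\sim c_d\delta^d\rho(z)$, dominated convergence and \eqref{eq:laplace} give $G_\delta\to G+w(z)$.

In general, bound $w_\delta$ by its infimum and supremum over $\delta\leq1/j$, and let $j\to\infty$. The last statement follows from the same domination with $\lambda_\delta$ in place of $\lambda$.
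\end{proof}

\begin{lem}\label{lem:minima}
Let $\mu$ be concentrated on good points and let $\kappa_\delta(\mu)\to\kappa\in(0,\infty)$. Then all limit points of $\inf F_\delta-\Psi_\kappa(\mu,f)$ lie in $[\int\underline w\D\mu,\int\overline w\D\mu]$. If moreover $\underline w=\overline w$ and $L>0$, then for small $\delta$ there is $\lambda_\delta$ with $\bar I_\delta(\lambda_\delta)=\kappa_\delta(\mu)$, and $\lambda_\delta\to\lambda_*$.
\end{lem}

\begin{proof}
Let $F(\lambda)$ be the objective in \eqref{eq:Psi}. By Lemmas~\ref{lem:gibbs} and~\ref{lem:pointwise} and Fatou's lemma, $F_\delta(\lambda)\to\infty$ for $\lambda<L$. For $\lambda>L$, the same lemmas show that the limit points of $F_\delta(\lambda)-F(\lambda)$ lie in the stated interval. This proves the upper bound.

Choose $\lambda_\delta$ with $F_\delta(\lambda_\delta)\leq\inf F_\delta+\delta$. These points are bounded because $F_\delta(\lambda)\geq\lambda\kappa_\delta(\mu)-C$. Consider a subsequence along which $\lambda_\delta\to\lambda_\infty$. Monotonicity of $G_\delta$ gives $\lambda_\infty\geq L$ and, for every $\lambda>\lambda_\infty$,
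\[
\liminf F_\delta(\lambda_\delta)\geq F(\lambda)-(\lambda-\lambda_\infty)\kappa+\int\underline w\D\mu .
\]
Letting $\lambda\downarrow\lambda_\infty$ proves the lower bound.

If $\underline w=\overline w$ and $L>0$, the two bounds give $F(\lambda_\infty+)=\inf F$. The derivative $F'=\kappa-\int I(g/\lambda)\D\mu$ is negative on $(L,\lambda_*)$ and positive on $(\lambda_*,\infty)$, so $\lambda_\infty=\lambda_*$. Finally, $F_\delta\to\infty$ uniformly on $(0,L/2]$. For small $\delta$ we may thus take $\lambda_\delta$ to be an exact minimiser, and then $F_\delta'(\lambda_\delta)=0$.
\end{proof}

In the remaining lemmas, Assumption~\ref{asu:steep} is in force. We translate $\X$ and divide the payoff by $L$, so that $z_*=0$ and $L=1$. This leaves $\Sigma$ and the worst case unchanged. Since $g$ is maximal at $0$,
\begin{equation}\label{eq:taylor}
1-g(y)^2=q(y)+o(\|y\|^2),\qquad\nabla^2f(0)\theta_*=0 .
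\end{equation}
Fix a closed ball $O$ of radius $\eta_0$ around $0$. We take it so small that $3O$ lies in the interior of $\X$, $f$ is $C^3$ and $p$ is continuous near $3O$, and $g\geq1/2$ and $1-g(y)^2\asymp\|y\|^2$ on $3O$. We write $y=z+t\theta$ with $t\geq0$ and $\|\theta\|=1$. For $d=1$ the unit sphere carries the counting measure. For segments in $3O$,
\begin{equation}\label{eq:identity}
\Phi_1(z,y)=\int_0^t\phi(z+s\theta,\theta)\D s,\qquad
\phi(x,\theta):=1+\nabla f(x)\cdot\theta=\frac{\|\theta+\nabla f(x)\|^2}2+\frac{1-g(x)^2}2 .
\end{equation}

\begin{lem}\label{lem:energy}
There are $0<c_1\leq C_1$ such that, for all $z$ and $y=z+t\theta$ in $\X$,
\[
c_1t\,\Xi\leq\Phi_1(z,y)\leq C_1t\,\Xi,\qquad\Xi:=\|z\|^2+t^2+\|\theta-\theta_*\|^2,
\]
and such that $L(z)\leq1-c_1\|z\|^2$.
\end{lem}

\begin{proof}
On $O$ we have $\|\nabla f(x)+\theta_*\|\leq C\|x\|$, so \eqref{eq:identity} gives $\phi(x,\theta)\asymp\|x\|^2+\|\theta-\theta_*\|^2$. Also,
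\[
\int_0^t\|z+s\theta\|^2\D s=t\big(\|z+t\theta/2\|^2+t^2/12\big)\asymp t(\|z\|^2+t^2).
\]
This settles the case $\|z\|+t\leq\eta_0$. Otherwise $\Xi\asymp1$ and $\Phi_1\leq2t$. At least a quarter of the segment then lies outside the ball of radius $\eta_0/8$. There the local Lipschitz constant of $f$ is at most $1-c$, by Assumption~\ref{asu:steep}~(i) and convexity of $\X$. Hence $\Phi_1\geq ct$. The bound on $L(z)$ follows from $f(z)-f(y)=t-\Phi_1(z,y)$, after decreasing $c_1$ so that $c_1\|z\|^2\leq1$ on $\X$.
\end{proof}

We set $C_0:=2/c_1$.

\begin{lem}[Tails]\label{lem:tails}
Let $\lambda\in[1/2,1]$ and $Y\sim K_{\delta,\lambda}(z,\cdot)$. If $\|z\|^2+t_0^2\geq C_0(1-\lambda)$, then
\begin{equation}\label{eq:tail}
\Pr(\|Y-z\|\geq t_0)\leq C\exp\big(-c\,t_0(\|z\|^2+t_0^2)/\delta\big).
\end{equation}
Consequently, $I_\delta(\lambda,z)\leq C(\sqrt{1-\lambda}+\delta^{1/3})/\delta$ for all $z$, and $I_\delta(\lambda,z)\leq C\|z\|^{-2}$ whenever $\|z\|^2\geq C_0(1-\lambda)$.
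\end{lem}

\begin{proof}
Let $t\geq t_0$ and $y':=z+\frac{c_1}{4C_1}(y-z)$, which lies in $\X$ by convexity. Since $\Phi_\lambda=\Phi_1-(1-\lambda)t$, Lemma~\ref{lem:energy} gives
\[
\Phi_\lambda(z,y)\geq c_1t\,\Xi/2,\qquad\Phi_\lambda(z,y')\leq c_1t\,\Xi/4 .
\]
The weight $\rho e^{w_\delta/\lambda}$ is bounded above and away from zero. So the density of $Y$ at $y$ is at most $Ce^{-c_1t\Xi/(4\delta)}$ times its density at $y'$. Integrating over $t\geq t_0$ and changing variables from $y$ to $y'$ proves \eqref{eq:tail}.

By \eqref{eq:Idelta} and Lemma~\ref{lem:gibbs}, $I_\delta(\lambda,z)\leq C(1+\E\|Y-z\|/\delta)$. Integrating \eqref{eq:tail} gives $\E\|Y-z\|\leq C(\sqrt{1-\lambda}+\delta^{1/3})$ in general, and $\E\|Y-z\|\leq C\delta\|z\|^{-2}$ in the second case.
\end{proof}

\begin{lem}[The cavity]\label{lem:core}
Let $\ell\to0$ and $n:=\ell^3/\delta\to\infty$, and let $\lambda=1-m_\delta\ell^2/2$ with $m_\delta\to m>0$. For almost every $\zeta\in\R^d$ and $Y\sim K_{\delta,\lambda}(\ell\zeta,\cdot)$,
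\[
\frac Y\ell\to\zeta+\tau_m(\zeta)\theta_*\ \text{ in probability},\qquad
\frac\delta\ell\,I_\delta(\lambda,\ell\zeta)\to\tau_m(\zeta).
\]
Moreover, $p_*\int\tau_m(\zeta)\D\zeta=\chi\,m^{(d+1)/2}$.
\end{lem}

\begin{proof}
\emph{Step 1: the limit problem.} For $\tau\geq0$ let
\[
J(\tau):=\frac12\int_0^\tau\big(q(\zeta+u\theta_*)-m\big)\D u .
\]
If $q(\zeta')\geq m$, then $J$ is strictly increasing. Otherwise the integrand equals $q(\theta_*)((s+u)^2-s_m^2)$. The only possible minimisers are then $0$ and, if $s<s_m$, the point $s_m-s$, where
\[
J(s_m-s)=-\tfrac16\,q(\theta_*)(s_m-s)^2(s+2s_m).
\]
So, outside the null set $\{s=-2s_m\}$, the unique minimiser is $\tau_m:=\tau_m(\zeta)$.

Fix such a $\zeta$, and write $z=\ell\zeta$ and $Y=z+\ell\tau\theta$. Choose $\bar\tau>\tau_m+1$ with $\bar\tau^2\geq C_0m$. By \eqref{eq:tail}, $\E[\tau\one_{\{\tau>\bar\tau\}}]\to0$. Conditionally on $\tau\leq\bar\tau$, the law of $(\tau,\theta)$ is, up to bounded factors, the normalisation of the measure
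\[
\mathfrak m:=e^{-n\mathcal E(\tau,\theta)}\tau^{d-1}\D\tau\D\theta,\qquad\mathcal E:=\frac{\Phi_\lambda(z,z+\ell\tau\theta)}{\lambda\ell^3}.
\]
Fix $\eta\in(0,1)$. Constants may now depend on $\zeta$, and they depend on $\eta$ only where indicated.

\emph{Step 2: the total mass.} Consider the directions with $\|\theta+\nabla f(z)/g(z)\|\leq\eta\ell$. They have measure at least $c_\eta\ell^{d-1}$ and satisfy $\theta-\theta_*=O(\ell)$. For $0\leq u\leq\bar\tau\ell$, \eqref{eq:taylor} gives
\[
\nabla f(z+u\theta)-\nabla f(z)=u\nabla^2f(0)\theta+O(\ell^2)=O(\ell^2).
\]
Hence $\|\theta+\nabla f(z+u\theta)\|\leq\eta\ell+O(\ell^2)$, and \eqref{eq:identity} yields $\mathcal E\leq J(\tau)+C\eta$ for small $\delta$. Integrating over these directions and over $\tau\in[\tau_m,\tau_m+\eta]$ shows that the total mass of $\mathfrak m$ is at least
\begin{equation}\label{eq:mass}
c_\eta\,\ell^{d-1}e^{-n(J(\tau_m)+C\eta)} .
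\end{equation}

\emph{Step 3: concentration.} Uniformly in $\theta$ and $\tau\leq\bar\tau$,
\[
\ell^{-3}\Phi_1\geq\frac12\int_0^\tau q(\zeta+u\theta_*)\D u-o(1).
\]
For $\|\theta-\theta_*\|\leq\sqrt\ell$ this follows from \eqref{eq:taylor} and \eqref{eq:identity}. For the other directions it follows from the bound $\ell^{-3}\Phi_1\geq c_1\tau\|\theta-\theta_*\|^2/\ell^2$ of Lemma~\ref{lem:energy}. Averaging the two bounds with weights $1-\eta$ and $\eta$ gives, for small $\delta$,
\[
\mathcal E\geq J(\tau)-C\eta+c\eta\tau\|\theta-\theta_*\|^2/\ell^2 .
\]
We have $\int e^{-\sigma\|\theta-\theta_*\|^2}\D\theta\leq C\sigma^{-(d-1)/2}$ for $\sigma>0$. For $\xi\in(0,1)$, let $J_\xi>J(\tau_m)$ be the minimum of $J$ over $\{\tau\leq\bar\tau:|\tau-\tau_m|\geq\xi\}$. Then
\[
\mathfrak m(|\tau-\tau_m|\geq\xi)\leq C_\eta\ell^{d-1}e^{-n(J_\xi-C\eta)},\qquad
\mathfrak m(\tau\geq\xi,\ \|\theta-\theta_*\|\geq\xi)\leq Ce^{Cn-c\eta\xi^3n/\ell^2}.
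\]
If $\eta$ is small in terms of $\xi$, both are negligible compared with \eqref{eq:mass}. Thus $\tau\theta\to\tau_m\theta_*$ in probability and in $L^1$.

\emph{Step 4: the budget.} Since $f$ is $1$-Lipschitz and $\nabla f(0)=-\theta_*$, Step 3 gives $\E[f(z)-f(Y)]/\ell\to\tau_m$. By Lemma~\ref{lem:energy}, $\Phi_\lambda\geq c_1t^3-m_\delta\ell^2t/2\geq-C\ell^3$. Hence $|G_\delta(\lambda,z)|\leq C(n+\log(1/\delta))$. This is $o(\ell/\delta)$ because $\ell\to0$ and eventually $\ell\geq\delta^{1/3}$. The second limit now follows from \eqref{eq:Idelta}.

Finally, $\int\tau_m\D s=9s_m^2/2$ for fixed $\zeta'$. In the coordinate $v=\Sigma^{1/2}\zeta'$, which ranges over a hyperplane, we have $\D\zeta=\sqrt{q(\theta_*)/\det\Sigma}\,\D s\D v$. The last claim follows from
\[
\int_{\R^{d-1}}(m-\|v\|^2)_+\D v=\frac{2\omega_{d-1}}{d+1}m^{(d+1)/2}.\qedhere
\]
\end{proof}

The next lemma shows that $f$ may be replaced by its linearisation as long as $\lambda-g$ is much larger than $\delta^{2/3}$. It holds for arbitrary sequences, and hence uniformly over any family that satisfies its hypotheses uniformly.

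\begin{lem}[Linearisation]\label{lem:frozen}
Let $w_\delta=0$ and $\Lambda>1$. Let $x=x_\delta\in2O$ and $\lambda=\lambda_\delta\in[1/2,\Lambda]$ satisfy $\|x\|^2\geq C_0(1-\lambda)$. Suppose that $h:=\lambda-g(x)$ satisfies $h/\delta^{2/3}\to\infty$.
\begin{itemize}
\item[(i)] We have $I_\delta(\lambda,x)=I(g(x)/\lambda)+o(1/h)$.
\item[(ii)] If $x\in O$ and $(\lambda-1)/\delta^{2/3}\to\infty$, the second marginal of $\mu\otimes K_{\delta,\lambda}$ has density $p(x)+o(1)$ at $x$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\alpha(\theta):=\lambda+\nabla f(x)\cdot\theta\geq h$. Letting $t\downarrow0$ in Lemma~\ref{lem:energy} and using $1-\lambda\leq c_1\|x\|^2/2$, we obtain
\[
\alpha\asymp(\lambda-1)_++\|x\|^2+\|\theta-\theta_*\|^2,\qquad\|x\|^2\leq Ch .
\]
Let $\Phi^+:=\Phi_\lambda(x,x+t\theta)$ and, in case (ii), $\Phi^-:=\Phi_\lambda(x-t\theta,x)$, whenever these points lie in $\X$. Lemma~\ref{lem:energy} gives $\Phi^\pm\geq ct\alpha$. By \eqref{eq:taylor}, $|\theta^\top\nabla^2f(x)\theta|\leq C(\|x\|+\|\theta-\theta_*\|)\leq C\sqrt\alpha$. Taylor's formula therefore gives
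\[
|\Phi^\pm-t\alpha|\leq C(t^2\sqrt\alpha+t^3)
\]
for $t\leq\eta_0$, and this bound is trivial for larger $t$. Put $u:=t\alpha/(\lambda\delta)$ and $\beta:=\delta/h^{3/2}\to0$. Uniformly in $\theta$,
\begin{equation}\label{eq:frozen}
\frac{\Phi^\pm}{\lambda\delta}\geq cu,\qquad
\Big|\frac{\Phi^\pm}{\lambda\delta}-u\Big|\leq C(\beta u^2+\beta^2u^3),\qquad
t\leq C\beta\sqrt h\,u .
\end{equation}
By \eqref{eq:laplace}, the Lebesgue integral of $e^{-u}$ over $\R^d$ is
\[
\mathcal N(x):=c_d\delta^d\big(1-g(x)^2/\lambda^2\big)^{-(d+1)/2}.
\]
Hence $t^{d-1}\D t\D\theta=\mathcal N(x)\,\varpi(\D\theta)\,u^{d-1}\D u/\Gamma(d)$, where $\varpi$ is the probability measure proportional to $\alpha^{-d}\D\theta$.

(i) Dominated convergence in $u$ and \eqref{eq:frozen} give
\begin{equation}\label{eq:normaliser}
N_{\delta,\lambda}(x)\sim\rho(x)\mathcal N(x).
\end{equation}
Thus $G_\delta(\lambda,x)=G(\lambda,x)+o(1)$. Next, $hD_x=h(\lambda t-\Phi^+)/\delta$ is at most $ht/\delta\leq\Lambda u$ in absolute value. For fixed $u$, it differs from $-ht\nabla f(x)\cdot\theta/\delta$ by $o(1)$, uniformly in $\theta$. Dominated convergence and \eqref{eq:moments} give
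\[
\frac h\lambda\int D_x\D K_{\delta,\lambda}(x,\cdot)=h\,\frac{(d+1)g(x)^2}{\lambda^2-g(x)^2}+o(1).
\]
The claim follows from \eqref{eq:Idelta}.

(ii) With $z=x-t\theta$, the density at $x$ equals
\[
\iint\one_\X(z)\,p(z)\,\frac{\rho(x)\mathcal N(x)}{N_{\delta,\lambda}(z)}\,e^{-\Phi^-/(\lambda\delta)}\,\varpi(\D\theta)\frac{u^{d-1}\D u}{\Gamma(d)} .
\]
Under the hypothesis of (ii), \eqref{eq:normaliser} holds uniformly on $2O$. For $z\in2O$, the bound $\|\nabla g(y)\|\leq C\|y\|$ gives
\[
|g(z)-g(x)|\leq C(\|x\|t+t^2)\leq Ch(\beta u+\beta^2u^2).
\]
So the ratio $\rho(x)\mathcal N(x)/N_{\delta,\lambda}(z)$ tends to $1$ for fixed $u$, uniformly in $\theta$, and it is at most $C(1+u)^{d+1}$. For $z\notin2O$ we have $t\geq\eta_0$, so $h^{-1/2}\leq Cu$ by \eqref{eq:frozen}. Since $N_{\delta,\lambda}\geq c\delta^d$ by Lemma~\ref{lem:gibbs}, the same bound on the ratio holds there. Dominated convergence completes the proof.
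\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:penalty}]
Part (i) follows from \eqref{eq:dualscaled} and Lemma~\ref{lem:minima} with $w_\delta=0$. If $L>0$, Lemmas~\ref{lem:gibbs} and~\ref{lem:minima} show that the unique optimal coupling is $\mu\otimes K_{\delta,\lambda_\delta}$, with $\lambda_\delta\to\lambda_*$.

(ii) We first show that $L(z)<\lambda_*$ for $\mu$-almost every $z$. This is clear if $\lambda_*>L$. Otherwise $\kc<\infty$, so $g<L$ $\mu$-almost everywhere. Since $\mu$ has a density, $\mu$-almost every $z$ is also a Lebesgue density point of $S:=\{z:L(z)\leq L\}$. Suppose that $L(z)=L$ at such a point. As $g(z)<L$, the supremum defining $L(z)$ is attained at some $y\neq z$. The function
\[
z'\mapsto f(z')-f(y)-L\|z'-y\|
\]
vanishes at $z$ and has a non-zero gradient there. It is therefore positive on a set of density $1/2$ at $z$. This set is disjoint from $S$, which is a contradiction.

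By Lemma~\ref{lem:pointwise}, the law of $(Z,(Y-Z)/\delta)$ now converges in total variation to that of a pair $(Z,v)$. This proves the first claim. By bounded convergence,
\[
\delta^{-1}\E\big[(f(Z)-f(Y))\one_{\{\|Y-Z\|\leq R\delta\}}\big]\longrightarrow\E\big[-\nabla f(Z)\cdot v\,\one_{\{\|v\|\leq R\}}\big].
\]
We have $\int I(g/\lambda_*)\D\mu=\min(\kappa,\kc)<\infty$, so $\E\|v\|<\infty$ by \eqref{eq:Ipole} and \eqref{eq:moments}. As $R\to\infty$, the right-hand side therefore tends to
\[
\int\big(G(\lambda_*,\cdot)+\lambda_*I(g/\lambda_*)\big)\D\mu=\Psi_\kappa(\mu,f)-L(\kappa-\kc)_+ ,
\]
where we used \eqref{eq:moments} again. Subtracting this from the limit in (i) proves the second claim.

(iii) Here $\lambda_\delta\geq L+c$ for small $\delta$, and $\lambda_\delta$ is bounded. By Lemma~\ref{lem:gibbs}, for $\mu$-almost every $z$ the density of $K_{\delta,\lambda_\delta}(z,\cdot)$ is at most $C\delta^{-d}e^{-c\|y-z\|/\delta}$. It remains to integrate against $p(z)\D z$.
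\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We normalise $z_*=0$ and $L=1$. By Lemma~\ref{lem:gibbs}~(ii), we need to locate a solution $\lambda_\delta$ of $\bar I_\delta(\lambda)=\kappa_\delta$. The function $\bar I_\delta$ is continuous and non-increasing.

Write $o_\eta(1)$ for a term whose upper limit in absolute value, as $\delta\downarrow0$, tends to zero with $\eta$. Lemma~\ref{lem:frozen}~(i), \eqref{eq:Ipole} and \eqref{eq:taylor} give
\begin{equation}\label{eq:thermal}
I_\delta(\lambda,z)\,p(z)=(1+o_\eta(1))\,\frac{(d+1)p_*}{2(\lambda-1)_++q(z)}
\end{equation}
uniformly in each of the following two situations:
\begin{itemize}
\item[(a)] $\|z\|\leq\eta$ and $\lambda=1+h_0$, where $h_0\to0$ and $h_0/\delta^{2/3}\to\infty$;
\item[(b)] $\ell/\eta\leq\|z\|\leq\eta$ and $\lambda=1-m\ell^2/2$, where $m$ is fixed, $\ell\to0$ and $\ell^3/\delta\to\infty$.
\end{itemize}

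\emph{Part (i).} Convexity and Lemma~\ref{lem:gibbs} give, for $\Lambda>2$,
\[
I_\delta(\Lambda,z)\leq\frac{G_\delta(2,z)-G_\delta(\Lambda,z)}{\Lambda-2}\leq\frac C{\Lambda-2}.
\]
So $\bar I_\delta(\Lambda)<\kappa_\delta$ for a fixed large $\Lambda$ and small $\delta$. We now find $h_0$ with $h_0/\delta^{2/3}\to\infty$ and $\bar I_\delta(1+h_0)>\kappa_\delta$.

For $d\geq3$, choose a fixed $h_0>0$ with $\int I(g/(1+h_0))\D\mu>\limsup\kappa_\delta$. The convex functions $\int G_\delta\D\mu$ converge to $\int G\D\mu$ on $(1,\infty)$, so $\bar I_\delta(1+h_0)$ converges to that integral.

For $d=2$, take $h_0=\delta^{2/3}\log(1/\delta)$. Integrating \eqref{eq:thermal} gives
\[
\bar I_\delta(1+h_0)\geq(1-o(1))\frac{3\pi p_*}{\sqrt{\det\Sigma}}\log\frac1{h_0}=(1-o(1))\,\kd .
\]

For $d=1$, take $h_0=\delta^{1/3}/\kappa_\delta$. Then $h_0\to0$ and $h_0/\delta^{2/3}=\kd/\kappa_\delta\to\infty$. By \eqref{eq:thermal}, $\bar I_\delta(1+h_0)\geq ch_0^{-1/2}=c\sqrt{\kappa_\delta\kd}$, which eventually exceeds $\kappa_\delta$.

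In all cases there is a solution $\lambda_\delta\in(1+h_0,\Lambda)$. Lemma~\ref{lem:frozen}~(ii) gives $p_\delta\to p$ uniformly on $O$. For $y\notin O$ and any $z$ we have $\|z\|^2+t^2\geq\eta_0^2/2$, so $\Phi_{\lambda_\delta}(z,y)\geq ct$ by Lemma~\ref{lem:energy}. Together with $N_{\delta,\lambda_\delta}\geq c\delta^d$, this gives $p_\delta(y)\leq C\|p\|_\infty$.

\emph{Part (ii).} Let $\Delta:=\kappa_\delta-\kd=\chi\ell^{d+1}/\delta$. Then $\Delta\asymp\kappa_\delta$, $\Delta\geq c\kd$ and $\ell\to0$. Moreover $n=\ell^3/\delta=\Delta\ell^{2-d}/\chi$ tends to infinity. This is immediate for $d\geq2$, and for $d=1$ we have $n\asymp(\delta\kappa_\delta^3)^{1/2}$. We claim that, for every fixed $m>0$ and $\lambda=1-m\ell^2/2$,
\begin{equation}\label{eq:state}
\bar I_\delta(\lambda)=\kd+\Delta\big(m^{(d+1)/2}+o(1)\big).
\end{equation}

Choose $R$ such that $R^2\geq C_0m$ and $\tau_m$ vanishes outside the ball of radius $R$. By Lemma~\ref{lem:tails}, $I_\delta(\lambda,\cdot)\leq C\ell/\delta$. Lemma~\ref{lem:core} and bounded convergence give
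\[
\int_{\|z\|\leq R\ell}I_\delta(\lambda,z)p(z)\D z=\frac{\ell^{d+1}}\delta\Big(p_*\int\tau_m\D\zeta+o(1)\Big)=\Delta\big(m^{(d+1)/2}+o(1)\big).
\]
Let $\Theta$ be the integral over $\|z\|>R\ell$. On this set $I_\delta(\lambda,z)\leq C\|z\|^{-2}$ by Lemma~\ref{lem:tails}. We must show that $\Theta=\kd+o(\Delta)$.

For $d\geq3$, the bound $C\|z\|^{-2}$ is integrable. At every good $z\neq0$ we have $L(z)<1$. Lemma~\ref{lem:pointwise} and convexity then give $I_\delta(\lambda,z)\to I(g(z))$. Hence $\Theta\to\kc$.

For $d=1$, we have $\Theta\leq C/\ell\leq C\Delta/n=o(\Delta)$, and also $\kd=o(\Delta)$.

For $d=2$, we may pass to a subsequence along which $\kappa_\delta/\kd$ either tends to infinity or is bounded. In the first case, $\Theta\leq C\log(1/\ell)\leq C\kd=o(\Delta)$. In the second case, $\log(1/\ell)\sim\frac13\log(1/\delta)$. The regions $R\ell<\|z\|<\ell/\eta$ and $\|z\|>\eta$ contribute at most a constant depending on $\eta$. By \eqref{eq:thermal}, the remaining annulus contributes
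\[
(1+o_\eta(1))\frac{6\pi p_*}{\sqrt{\det\Sigma}}\log\frac1\ell=(1+o_\eta(1))\,\kd .
\]
This proves \eqref{eq:state}.

Applying \eqref{eq:state} with $m$ on either side of $1$ gives a solution $\lambda_\delta=1-m_\delta\ell^2/2$ with $m_\delta\to1$. The left-hand side of \eqref{eq:shape} equals
\[
\int p(\ell\zeta)\int\varphi(y/\ell)\,K_{\delta,\lambda_\delta}(\ell\zeta,\D y)\D\zeta .
\]
Take $R^2\geq C_0$ so large that the ball of radius $R/2$ contains the cavity and the support of $\varphi$. By Lemma~\ref{lem:core}, the integral over $\|\zeta\|\leq R$ converges to the right-hand side of \eqref{eq:shape}. A point with $\|\zeta\|>R$ contributes only through moves of length at least $\ell\|\zeta\|/2$. By \eqref{eq:tail}, the total contribution of such points is at most $C\int_{\|\zeta\|>R}e^{-cn\|\zeta\|^3}\D\zeta\to0$. This proves \eqref{eq:shape}.

Finally, the rescaled measures have densities $p_\delta(\ell\,\cdot)$, and their limit charges the null set $\{q=1\}$. So no subsequence of these densities is uniformly bounded.
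\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
By \eqref{eq:dualscaled} and Lemma~\ref{lem:gibbs}, $|\Pi_\delta(\mu,f_{x,a})|\leq C\delta$ uniformly in $\mu$, $x$ and $a$. Hence $\|\HH_\delta Q^*-Q^*\|_\infty\leq C\delta$. By the contraction property, $U_\delta:=(Q^*-Q^*_\delta)/\delta$ is uniformly bounded. Let $\underline U$ and $\overline U$ be its pointwise lower and upper limits.

The payoff in $(\HH_\delta Q^*_\delta)(x,a)$ is $f_{x,a}-\delta w_\delta$, where
\[
w_\delta(y):=\gamma\min_{b\in A}\Big\{U_\delta(y,b)+\frac{V(y)-Q^*(y,b)}\delta\Big\}.
\]
These functions are uniformly bounded. For each $y$, the minimum is eventually attained in $A^*(y)$. Since $A$ is finite,
\[
\gamma\min_{b\in A^*(y)}\underline U(y,b)\leq\underline w(y)\leq\overline w(y)\leq\gamma\min_{b\in A^*(y)}\overline U(y,b).
\]

Let $\mathcal SU$ be the right-hand side of \eqref{eq:U}. Its first term is bounded and Borel, being the pointwise limit of $(Q^*-\HH_\delta Q^*)/\delta$. So $\mathcal S$ is a monotone $\gamma$-contraction with a unique fixed point $U$. The left-hand side of \eqref{eq:dualscaled} equals $U_\delta(x,a)$, and Lemma~\ref{lem:minima} gives $\overline U\leq\mathcal S\overline U$ and $\underline U\geq\mathcal S\underline U$. Iterating yields $\overline U\leq U\leq\underline U$, so $U_\delta\to U$.

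For $\widetilde Q^*_\delta$, define $w_\delta$ in the same way and apply Lemma~\ref{lem:minima} to the point mass at each good $z$. The left-hand side of \eqref{eq:dualscaled} is bounded uniformly in $z$. We may therefore integrate against $\widehat\PP(x,a)$ by Fatou's lemma and conclude as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dynamic}]
The functions $w_\delta$ of the previous proof are uniformly bounded and converge pointwise. The proofs of Theorem~\ref{thm:penalty}~(iii) and of Theorem~\ref{thm:main}~(ii) for $d\geq3$ use only those statements of Lemmas~\ref{lem:gibbs}--\ref{lem:core} that allow such $w_\delta$. The one change is that $G_\delta(\cdot,z)$ converges to $G(\cdot,z)+\lim w_\delta(z)$, which has the same derivative in $\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pooling}]
We normalise $z_*=0$ and $L=1$. Let $Z_1,\dots,Z_M$ be the sample. By Lemma~\ref{lem:energy}, $L_M:=\max_iL(Z_i)<1$ almost surely. Let $F_M$ be the objective in \eqref{eq:Psi} for $\mu_M$. On $(L_M,\infty)$,
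\[
F_M'(\lambda)=\frac1M\sum_{i=1}^M\big(k+\log\rho(Z_i)-I(g(Z_i)/\lambda)\big).
\]
Since $k+\log\rho$ is bounded above and away from zero, $F_M'$ is non-decreasing, at most $C$, and positive beyond a deterministic $\Lambda>\lambda_*$. As $\E[F_M(\lambda_*)]=\Psi(\mu,f)$,
\begin{equation}\label{eq:bias}
B_M=\E\big[F_M(\lambda_*)-\inf F_M\big]=\E\int_{L_M}^{\lambda_*}(F_M')_+\D\lambda+\E\int_{\lambda_*}^\Lambda(F_M')_-\D\lambda .
\end{equation}

Suppose that $\kappa<\kc$, and let $\lambda_1:=(1+\lambda_*)/2$. On $[\lambda_1,\Lambda]$ the summands of $F_M'$ are bounded. Their mean has the sign of $\lambda-\lambda_*$ and absolute value at least $c|\lambda-\lambda_*|$. By Hoeffding's inequality, the integrands in \eqref{eq:bias} have expectation at most $CM^{-1/2}e^{-cM(\lambda-\lambda_*)^2}$ there, which integrates to $O(1/M)$. For $\lambda<\lambda_1$ we use $(F_M'(\lambda))_+\leq(F_M'(\lambda_1))_+$, whose expectation is exponentially small.

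Suppose now that $\Delta:=\kappa-\kc>0$, so that $d\geq3$ and $\lambda_*=1$. For $\lambda>1$, the mean of $F_M'(\lambda)$ is at least $\Delta$. The inequality $x_-\leq(x-\sigma)^2/(4\sigma)$, valid for $\sigma>0$, bounds the second term in \eqref{eq:bias} by
\[
\frac C{M}\int_1^\Lambda\int\frac{\D\mu}{(\lambda-g)^2}\D\lambda\leq\frac CM\int\frac{\D\mu}{1-g}\leq\frac CM .
\]
We have $1-L(z)\leq C\|z\|^2$, because $L(z)\geq g(z)$ near $0$. We also have $\mu(\|z\|\leq s)\geq cs^d$ for $s\leq\operatorname{diam}\X$. The first term in \eqref{eq:bias} is therefore at most $C\,\E\min_i\|Z_i\|^2\leq CM^{-2/d}$.

For the lower bound, let $s:=M^{-1/d}$ and $\lambda_M:=1-c_1s^2/2$. Since $p$ is bounded, the event $\Omega_M:=\{\min_i\|Z_i\|\geq s\}$ has probability at least $c$ for large $M$. By Lemma~\ref{lem:energy}, $L_M<\lambda_M$ on $\Omega_M$, and $I(g(z)/\lambda_M)\leq C\|z\|^{-2}$ for almost every $z$ with $\|z\|\geq s$. Dominated convergence gives $\E[F_M'(\lambda_M)\mid\Omega_M]\to\Delta$. By monotonicity of $F_M'$ and \eqref{eq:bias},
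\[
B_M\geq(1-\lambda_M)\Pr(\Omega_M)\,\E[F_M'(\lambda_M)\mid\Omega_M]\geq cM^{-2/d}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem[Azizian et~al.(2023)]{azizian} W.~Azizian, F.~Iutzeler and J.~Malick. Regularization for Wasserstein distributionally robust optimization. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 29, 2023.

\bibitem[Bartl et~al.(2021)]{bdow} D.~Bartl, S.~Drapeau, J.~Ob{\l}\'oj and J.~Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. \emph{Proceedings of the Royal Society A}, 477, 2021.

\bibitem[Bartl and Wiesel(2023)]{bartlwiesel} D.~Bartl and J.~Wiesel. Sensitivity of multiperiod optimization problems with respect to the adapted Wasserstein distance. \emph{SIAM Journal on Financial Mathematics}, 14, 2023.

\bibitem[Berlin and Kac(1952)]{berlinkac} T.~H.~Berlin and M.~Kac. The spherical model of a ferromagnet. \emph{Physical Review}, 86:821--835, 1952.

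\bibitem[Cardoso-Perell\'o et~al.(2026)]{cardoso} C.~Cardoso-Perell\'o, A.~Gonz\'alez-Sanz and M.~Nutz. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191, 2026.

\bibitem[Chen et~al.(2026)]{chen} Y.~Chen, H.~Nguyen, J.~Sester, H.~H.~Tran and Y.~Zhang. Robustness in sequential decision making under evolving uncertainty: Evidence from high-frequency market making. arXiv:2607.08291, 2026.

\bibitem[Cheng and Xie(2026)]{chengxie} X.~Cheng and Y.~Xie. Sinkhorn distributionally robust optimization via Schr\"odinger bridge matching. arXiv:2612.09308, 2026.

\bibitem[Evans and Hanney(2005)]{evans} M.~R.~Evans and T.~Hanney. Nonequilibrium statistical mechanics of the zero-range process and related models. \emph{Journal of Physics A}, 38:R195--R240, 2005.

\bibitem[Gao et~al.(2024)]{gck} R.~Gao, X.~Chen and A.~J.~Kleywegt. Wasserstein distributionally robust optimization and variation regularization. \emph{Operations Research}, 72, 2024.

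\bibitem[Kuhn et~al.(2024)]{kuhn} D.~Kuhn, S.~Shafiee and W.~Wiesemann. Distributionally robust optimization. arXiv:2411.02549, 2024.

\bibitem[Levy et~al.(2020)]{levy} D.~Levy, Y.~Carmon, J.~C.~Duchi and A.~Sidford. Large-scale methods for distributionally robust optimization. \emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem[Lu et~al.(2025)]{lu} C.~I.~Lu, J.~Sester and A.~Zhang. Distributionally robust deep $Q$-learning. arXiv:2505.19058, 2025. Section numbers refer to the revised version.

\bibitem[Nenna et~al.(2026)]{nenna} L.~Nenna, B.~Pass, P.~Pegon and L.~Tocquec. First-order $\Gamma$-expansion for entropic optimal transport with non-degenerate costs. arXiv:2610.10257, 2026.

\bibitem[Rockafellar(1970)]{rockafellar} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Stein and Weiss(1971)]{steinweiss} E.~M.~Stein and G.~Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.

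\bibitem[Wang et~al.(2021)]{wgx21} J.~Wang, R.~Gao and Y.~Xie. Sinkhorn distributionally robust optimization. arXiv:2109.11926, 2021.

\bibitem[Wang et~al.(2024)]{wgx24} J.~Wang, R.~Gao and Y.~Xie. Regularization for adversarial robust learning. arXiv:2408.09672, 2024.
\end{thebibliography}

\end{document}
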